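\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assume}{Assumption}

\title{An Elementary Proof of the Sample Complexity Bound\\ for Federated System Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $M$ clients that fit one linear model to trajectories of $M$ similar dynamical systems. Wang, Toso, and Anderson bound the error of this model by a noise term plus a heterogeneity bias, using the Davidson--Szarek theorem and the matrix Bernstein inequality. We give a short, self-contained proof that needs neither. Every probability estimate comes from testing a matrix along one random direction and applying Markov's inequality to the exponential of a chi-square variable. The proof also removes one of the two sample-size conditions, makes the unspecified constant explicit, and recovers a factor of $\sqrt2$ that the original argument loses in the bias.
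\end{abstract}

\section{Introduction}
Learning a dynamical system from data requires many experiments, and a single agent may be able to afford only a few. In federated system identification, clients with similar dynamics compensate by fitting a common model. Pooling averages out the process noise, but it introduces a bias because the systems differ. The main theorem of \citet{wang2023}, on which the analysis of their \texttt{FedSysID} algorithm rests, quantifies both effects.

Its proof imports two results from random matrix theory: i) the Davidson--Szarek bounds on the singular values of a Gaussian matrix, which rest on Gordon's comparison inequality and Gaussian concentration of measure; ii) the subexponential matrix Bernstein inequality, which rests on Lieb's concavity theorem and requires a check of matrix moments of all orders. We ask: \emph{Can the theorem, with its stated constants, be proved by a direct scalar computation?} We show that it can.

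\subsection*{Contributions}
\begin{itemize}
\item \textbf{One elementary estimate:} The proof uses a single fact about random matrices, Proposition~\ref{prop:gauss}. We derive it from the area of a spherical cap and the chi-square moment generating function. No comparison inequality, concentration theorem, or covering argument is involved.

\item \textbf{No separate inequality for the noise:} After normalization by its \emph{conditional} covariance, the pooled noise term at each time step is exactly a standard Gaussian matrix, however different the clients are. The estimate that controls the regressors therefore also controls the noise.

\item \textbf{The full statement:} We obtain the theorem with $C_0=8$ and without the hypothesis $N_i\ge n\log((2n+p)T/\delta)$. We also obtain the stated constant $9$ in the bias, for which the original argument gives $9\sqrt2$ (see Section~\ref{sec:fed}).
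\end{itemize}

\paragraph{Notation:} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the semidefinite order, and $[M]=\{1,\dots,M\}$. A matrix is \emph{standard Gaussian} if its entries are i.i.d.\ $\mathcal N(0,1)$. A chi-square variable with $k$ degrees of freedom is denoted by $\chi^2_k$. It satisfies $\E e^{a\chi_k^2}=(1-2a)^{-k/2}$ for $a<1/2$.

\section{Related Work}
\textbf{System identification:} Least squares with independent rollouts was analyzed by \citet{dean2020}; see \citet{matni2019} and \citet{ziemann2023} for tutorials. \citet{xin2022} added data from one similar system, and \citet{wang2023} treated $M$ clients. These two papers are the closest to ours, and we keep their outline: split the error into noise and bias, and handle each time step separately. Later work considers sub-Gaussian data and the effect of the rollout length \citep{xin2023}, or clusters of systems \citep{toso2023}, with bounds of a different form. Conditioning on the regressors is classical in regression, and \citet{dean2020} use it for their data-dependent bound. Here it replaces the matrix Bernstein inequality \citep[Theorem~6.2]{tropp2012}.

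\medskip
\noindent\textbf{Matrix inequalities:} Both \citet{xin2022} and \citet{wang2023} control the regressors with the theorem of \citet{davidson2001}, as stated in \citet[Corollary~5.35]{vershynin2012}. Other routes to singular value bounds include covering arguments, which sacrifice constants \citep[Theorem~5.39]{vershynin2012}, and resolvent barriers, which give sharp and more general results by a longer argument \citep{webb2026}. Estimating a norm along a random direction goes back at least to \citet{dixon1983}. Our Lemma~\ref{lem:cap}, and its application to an inverse, follow the averaging argument of \citet[Lemma~3.2 and Theorem~3.3]{sankar2006} for square matrices. They use directions whose overlap with the extremal singular vector has the typical size $d^{-1/2}$ in dimension $d$. We use the exponentially rare directions whose overlap is close to one, which the exponentially small tails of a rectangular matrix allow. Lemma~\ref{lem:block} rests on a special case of the composition rule for averaged operators \citep[Theorem~3]{ogura2002}; see also \citet{combettes2015}. All of these ingredients are proved below in the form we need.

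\section{Centralized System Identification}\label{sec:central}
We first fix notation for a single system,
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad t=0,\dots,T-1,
\end{equation}
with $x_t,w_t\in\R^n$ and $u_t\in\R^p$. The vectors $x_0\sim\mathcal N(0,\sigma_x^2I_n)$, $u_t\sim\mathcal N(0,\sigma_u^2I_p)$, and $w_t\sim\mathcal N(0,\sigma_w^2I_n)$ are mutually independent, and the variances are positive.\footnote{Positivity is only a convenience. We use it to write a matrix $Y$ with (conditionally) i.i.d.\ $\mathcal N(0,K)$ columns as $K^{1/2}G$ with $G$ standard Gaussian. For singular $K$, take $G=(K^\dagger)^{1/2}Y+(I-KK^\dagger)G'$, where $K^\dagger$ is the pseudoinverse and $G'$ is an independent standard Gaussian matrix. Theorem~\ref{thm:main} then holds whenever its denominator is nonzero.} Set $d\triangleq n+p\ge2$, $\Theta\triangleq[A\;\;B]$, and $z_t\triangleq[x_t^\top\;u_t^\top]^\top$, and let $\Sigma_t\succ0$ be the covariance of $z_t$.

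Given $N$ independent rollouts, collect their values of $x_t$, $z_t$, and $w_t$ as the columns of $X_t$, $Z_t$, and $W_t$, so that $X_{t+1}=\Theta Z_t+W_t$. The vector $z_t$ is a linear function of $x_0,u_0,\dots,u_t,w_0,\dots,w_{t-1}$. Hence
\begin{equation}\label{eq:facts}
\Sigma_t^{-1/2}Z_t\ \text{ is standard Gaussian,}\qquad\text{and}\qquad W_t\ \text{ is independent of }Z_t .
\end{equation}
We use nothing else about the distribution of the data. In particular, different time steps may be dependent. The next proposition is our only random matrix estimate.

\begin{proposition}\label{prop:gauss}
Let $d\ge2$, $0<\eta\le\frac12$, and $N\ge 8d+16\log\frac2\eta$. If $G\in\R^{d\times N}$ is standard Gaussian, then with probability at least $1-\eta$,
\[
\frac{8N}{25}\,I_d\preceq GG^\top\preceq\frac{9N}{4}\,I_d .
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:prop}.
\end{proof}

The idea is that, along any fixed unit vector, the quadratic form of $GG^\top$ is a chi-square variable and that of $(GG^\top)^{-1}$ is the reciprocal of one. If either matrix had a large eigenvalue too often, a random direction would detect it more often than the chi-square tail permits.

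\section{Federated System Identification}\label{sec:fed}
Now let each client $i\in[M]$ collect $N_i$ rollouts of its own system of the form \eqref{eq:sys}, independently of the other clients. Its parameters are $\Theta^{(i)}=[A^{(i)}\;\;B^{(i)}]$ and $\sigma_{i,x},\sigma_{i,u},\sigma_{i,w}$, and a superscript $(i)$ marks its data and covariances. The common model is
\begin{equation}\label{eq:ls}
\bar\Theta=[\bar A\;\;\bar B]\triangleq\operatorname*{arg\,min}_{\Theta\in\R^{n\times d}}\ \frac1M\sum_{j=1}^M\sum_{t=0}^{T-1}\big\|X^{(j)}_{t+1}-\Theta Z^{(j)}_t\big\|_F^2 .
\end{equation}

\begin{assume}[Heterogeneity]\label{as:het}
Any two clients $i,j$ satisfy $\|A^{(i)}-A^{(j)}\|\le\epsilon$ and $\|B^{(i)}-B^{(j)}\|\le\epsilon$.
\end{assume}

The following is the main theorem of \citet{wang2023}, as stated in the current arXiv version, with one hypothesis removed and with $C_0$ specified.

\begin{theorem}\label{thm:main}
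Suppose that Assumption~\ref{as:het} holds, that $\delta>0$, and that $N_i\ge8(n+p)+16\log\frac{2MT}{\delta}$ for each $i\in[M]$. Put
\[
\bar N\triangleq\sum_{j=1}^MN_j,\qquad
\lambda\triangleq\lambda_{\min}\Bigg(\sum_{j=1}^M\frac{N_j}{\bar N}\sum_{t=0}^{T-1}\Sigma_t^{(j)}\Bigg),\qquad C_0\triangleq8 .
\]
With probability at least $1-2\delta$, simultaneously for all $i\in[M]$,
\begin{align*}
\max\big\{\|\bar A-A^{(i)}\|,\|\bar B-B^{(i)}\|\big\}
\le{}&\frac{4C_0\sqrt{(n+p)\log\frac{(2n+p)T}{\delta}}}{\lambda\sqrt{\bar N}}\;
\sum_{t=0}^{T-1}\sqrt{\sum_{j=1}^M\frac{N_j}{\bar N}\sigma_{j,w}^2\|\Sigma_t^{(j)}\|}\\
&+\frac{9\epsilon}{\lambda}\sum_{j\ne i}\frac{N_j}{\bar N}\sum_{t=0}^{T-1}\|\Sigma_t^{(j)}\| .
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thm}.
\end{proof}

The first term is due to the noise. The proof gives a slightly stronger form of it, displayed in \eqref{eq:noise}, in which the dimension and the logarithm are added instead of multiplied.

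The second term is the heterogeneity bias, and its constant needs a comment. The last step of the original proof uses $\|\Theta^{(j)}-\Theta^{(i)}\|\le\epsilon$. Assumption~\ref{as:het} gives only $\sqrt2\,\epsilon$, as the example $\Theta^{(j)}-\Theta^{(i)}=[\epsilon\;\;\epsilon]$ shows, so that argument yields $9\sqrt2$. We recover $9$ for two reasons. Proposition~\ref{prop:gauss} has the lower constant $8/25$ where the original has $1/4$, and Lemma~\ref{lem:block} exploits the fact that the errors in $A$ and $B$ are measured separately. Lemma~\ref{lem:block} serves only this purpose. Without it, our proof gives $225\sqrt2/32<10$ under Assumption~\ref{as:het}, and $225/32<9$ under the stronger condition $\|\Theta^{(j)}-\Theta^{(i)}\|\le\epsilon$.

\section{Conclusions}
The error bound for federated system identification follows from one elementary estimate for a standard Gaussian matrix, applied to the normalized regressors and then to the normalized noise. The resulting statement implies the original one, so it can be substituted wherever the latter is used, including in the analysis of \texttt{FedSysID}. The argument relies on exact Gaussian distributions, and we make no claim about other noise models.

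\appendix
\section{Appendix}
We prove two short lemmas, then Proposition~\ref{prop:gauss}, and finally Theorem~\ref{thm:main}. No result from the references is assumed.

\subsection{Auxiliary results}

\begin{lemma}\label{lem:cap}
Let $P\succeq0$ be a random $d\times d$ matrix, $d\ge2$. For all $s>0$ and $0<\gamma<1$,
\[
\Prob\big(\|P\|>s/\gamma\big)\le d\,(1-\gamma)^{-(d-1)/2}\sup_{\|v\|=1}\Prob\big(v^\top Pv>s\big).
\]
\end{lemma}
\begin{proof}
Let $\theta$ be uniform on the unit sphere and independent of $P$, and let $V$ be the volume of the unit ball of $\R^{d-1}$. For a unit vector $q$, the set $\{\langle\theta,q\rangle^2\ge\gamma\}$ consists of two caps. Each projects onto a ball of radius $\sqrt{1-\gamma}$ in $q^\perp$, so their total area is at least $2V(1-\gamma)^{(d-1)/2}$. The area of the sphere is $d$ times the volume of the unit ball of $\R^d$, which fits in a cylinder of volume $2V$. Hence the caps have probability at least $(1-\gamma)^{(d-1)/2}/d$.

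Now condition on $P$ and let $q$ be a top unit eigenvector. Since $\theta^\top P\theta\ge\|P\|\langle\theta,q\rangle^2$,
\[
\Prob\big(\theta^\top P\theta>s\big)\ge\frac{(1-\gamma)^{(d-1)/2}}{d}\;\Prob\big(\|P\|>s/\gamma\big).
\]
Conditioning on $\theta$ instead shows that the left side is at most the supremum in the statement.
\end{proof}

\begin{lemma}\label{lem:block}
Let $D=[D_A\;\;D_B]\in\R^{n\times(n+p)}$ with $\|D_A\|,\|D_B\|\le\epsilon$, and let $J$ be $[I_n\;\;0]^\top$ or $[0\;\;I_p]^\top$. Then $\|DPQJ\|\le\frac{32}{25}\,\epsilon\,\|P\|\|Q\|$ for all $P,Q\succeq0$.
\end{lemma}
\begin{proof}
By scaling, assume $\|P\|=\|Q\|=1$, so that $P^2\preceq P$ and $Q^2\preceq Q$. For any vector $a$, put $b=Qa$ and $c=Pb$. Then $\langle b,a-b\rangle\ge0$ and $\langle c,b-c\rangle\ge0$, so
\[
\|a\|^2\ge\|a-b\|^2+\|b-c\|^2+\|c\|^2\ge\tfrac12\|a-c\|^2+\|c\|^2=\tfrac13\|a\|^2+\tfrac16\|3c-a\|^2 .
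\]
Thus $\|3PQ-I\|\le2$. Since $\|DJ\|\le\epsilon$ and $\|D\|\le\sqrt2\,\epsilon$, we get $3\|DPQJ\|\le\|DJ\|+2\|D\|\le(1+2\sqrt2)\,\epsilon\le\frac{96}{25}\,\epsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gauss}}\label{app:prop}
Almost surely $G$ has rank $d$. For each unit vector $v$,
\[
v^\top GG^\top v\sim\chi^2_N,\qquad \big(v^\top(GG^\top)^{-1}v\big)^{-1}\sim\chi^2_{N-d+1}.
\]
Indeed, by rotation invariance we may take $v$ to be the first coordinate vector. The first quantity is then the squared length of the first row of $G$. By the Schur complement formula, the second is the squared distance from that row to the span of the other rows, an independent subspace of dimension $d-1$.

Markov's inequality, applied to $\exp(\frac14\chi^2_N)$ and to $\exp(-\frac35\chi^2_{N-d+1})$, gives
\begin{align*}
\Prob\big(\chi^2_N>2N\big)&\le(2/e)^{N/2},\\
\Prob\big(\chi^2_{N-d+1}<2N/5\big)&\le e^{6N/25}\,(5/11)^{(N-d+1)/2}\le(11/5)^{(d-1)/2}\,(2/e)^{N/2},
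\end{align*}
where the last step is the inequality $1.48\le\log4.4=1.4816\ldots$\,. Apply Lemma~\ref{lem:cap} to $GG^\top$ with $(s,\gamma)=(2N,\frac89)$, and to $(GG^\top)^{-1}$ with $(s,\gamma)=(\frac5{2N},\frac45)$. We obtain
\[
\Prob\Big(\|GG^\top\|>\frac{9N}4\Big)+\Prob\Big(\|(GG^\top)^{-1}\|>\frac{25}{8N}\Big)
\le d\,\big(9^{(d-1)/2}+11^{(d-1)/2}\big)(2/e)^{N/2}.
\]
It remains to insert $N/2\ge4d+8\log(2/\eta)$. Put $\kappa\triangleq4(1-\log2)-\frac12\log11>0.028$. Since $(2/e)^8\le e^{-2}$ and $de^{-\kappa d}\le1/(e\kappa)<13.2<4\sqrt{11}$, the right side is at most
\[
\frac{2}{\sqrt{11}}\;de^{-\kappa d}\,\Big(\frac\eta2\Big)^2\le2\eta^2\le\eta . \tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}
We may assume $\delta<1/2$, since otherwise there is nothing to prove. Define
\[
S_t^{(j)}\triangleq Z_t^{(j)}Z_t^{(j)\top},\qquad S\triangleq\sum_{j,t}S_t^{(j)},\qquad
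Y_t\triangleq\sum_jZ_t^{(j)}W_t^{(j)\top},\qquad K_t\triangleq\sum_j\sigma_{j,w}^2S_t^{(j)} .
\]

\paragraph{The regressors.} By \eqref{eq:facts}, Proposition~\ref{prop:gauss} with $\eta=\delta/(MT)$ applies to each of the $MT$ matrices $(\Sigma_t^{(j)})^{-1/2}Z_t^{(j)}$. So, with probability at least $1-\delta$, we have $\frac8{25}N_j\Sigma_t^{(j)}\preceq S_t^{(j)}\preceq\frac94N_j\Sigma_t^{(j)}$ for all $j,t$. In that case
\begin{equation}\label{eq:gram}
\|S^{-1}\|\le\frac{25}{8\bar N\lambda},\qquad\text{and}\qquad\|S_t^{(j)}\|\le\frac94N_j\|\Sigma_t^{(j)}\|\quad\text{for all }j,t .
\end{equation}

\paragraph{The noise.} Fix $t$ and condition only on $Z_t^{(1)},\dots,Z_t^{(M)}$. The entries of the matrices $W_t^{(j)}$ remain independent centered Gaussians with variances $\sigma_{j,w}^2$, so the $n$ columns of $Y_t$ are i.i.d.\ $\mathcal N(0,K_t)$. Hence $Y_t=K_t^{1/2}H_t$, where $H_t\in\R^{d\times n}$ is standard Gaussian conditionally, and therefore also unconditionally.

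Let $m\triangleq\lceil8d+16\log(2T/\delta)\rceil\ge n$. Appending $m-n$ independent standard Gaussian columns to $H_t$ cannot decrease its norm. Proposition~\ref{prop:gauss} with $\eta=\delta/T$ thus shows that, with probability at least $1-\delta$,
\begin{equation}\label{eq:H}
\|H_t\|\le\tfrac32\sqrt m\quad\text{for all }t .
\end{equation}

\paragraph{The error.} With probability at least $1-2\delta$, both \eqref{eq:gram} and \eqref{eq:H} hold. We work on this event, which does not depend on $i$. The normal equations of \eqref{eq:ls} are $\bar\Theta S=\sum_{j,t}\Theta^{(j)}S_t^{(j)}+\sum_tY_t^\top$. For the two matrices $J$ of Lemma~\ref{lem:block}, the errors $\bar A-A^{(i)}$ and $\bar B-B^{(i)}$ are therefore
\[
(\bar\Theta-\Theta^{(i)})J=\sum_tH_t^\top K_t^{1/2}S^{-1}J+\sum_{j\ne i}\sum_t(\Theta^{(j)}-\Theta^{(i)})S_t^{(j)}S^{-1}J .
\]
By \eqref{eq:gram}, $\|K_t\|\le\frac94\sum_jN_j\sigma_{j,w}^2\|\Sigma_t^{(j)}\|$, so the first sum has norm at most
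\begin{equation}\label{eq:noise}
\frac{225}{32}\,\frac{\sqrt m}{\lambda\sqrt{\bar N}}\;\sum_t\sqrt{\sum_j\frac{N_j}{\bar N}\sigma_{j,w}^2\|\Sigma_t^{(j)}\|}.
\end{equation}
Put $\ell\triangleq\log\frac{(2n+p)T}{\delta}\ge\log6$. As $d\ge2$, we have $m\le(8d+1)+16\ell\le16d\ell$, and so $\frac{225}{32}\sqrt m\le32\sqrt{d\ell}=4C_0\sqrt{d\ell}$. This gives the first term of the theorem. By Lemma~\ref{lem:block} and \eqref{eq:gram}, the second sum has norm at most
\[
\frac{32}{25}\,\epsilon\cdot\frac{25}{8\bar N\lambda}\cdot\frac94\sum_{j\ne i}\sum_tN_j\|\Sigma_t^{(j)}\|
=\frac{9\epsilon}{\lambda}\sum_{j\ne i}\frac{N_j}{\bar N}\sum_t\|\Sigma_t^{(j)}\| ,
\]
which is the second term. \hfill$\square$

\end{document}
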